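# The 3/d Law: Wide Networks Learn the Same Kernel but Different Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether networks trained from different initializations learn the same representation is a basic question in deep learning, and the standard metrics answer it differently. Feng et al. proposed to decide it by the transferred discrepancy (TD), the disagreement between heads fitted to the two representations, and showed that the average TD is determined by the mean squared canonical correlation $R^2_{CCA}$. In this work, we determine this quantity for wide two-layer ReLU networks trained by SGD in the feature-learning regime. As the width grows, the CKA between two runs tends to 1, while $R^2_{CCA}$ is confined to $3/d+O(d^{-2})$, where $d$ is the input dimension. The bounds are explicit and do not depend on the labels, the input covariance or the number of steps. They follow from a law that holds for every nondegenerate distribution of independent neurons: if the error of reconstructing one neuron from $p$ others decays like $p^{-\beta}$, then $1-R^2_{CCA}\ge 1/(1+2\beta)$ in the limit. When this error concentrates, we obtain the optimal constant $1/(1+\beta)$. We also bound the TD of a single task from both sides by the slope of its risk in the width, which relates TD robustness to the quality of a representation.

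## 1 Introduction

Much of the value of a neural network lies in its hidden features, which are reused for tasks it was never trained on. It is therefore important to know whether these features are determined by the training data or by the random seed. Comparing two runs that differ only in their initialization is the cleanest form of this problem [2].

The evidence is divided. Subspace matching finds little in common between two runs [3], whereas centered kernel alignment (CKA) finds them very similar, and more so for wider networks [4]. Feng et al. [1] argued that the comparison should be made through downstream predictions and introduced the transferred discrepancy (TD). Their experiments contain an unexplained observation. When a ResNet32 is widened by factors 1, 2, 5 and 10, the CKA distance goes from 0.084 to 0.042, but the CCA distance reads 0.696, 0.692, 0.704 and 0.713. By their Theorem 3, the CCA distance is proportional to the average TD over the tasks that the two networks can express. This leads to the following question:

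*How much of a representation do two runs share when the width tends to infinity?*

Mean-field theory [5, 6] shows that the outputs and kernels of wide networks forget the seed. It does not answer the question, because the span of $p$ neurons has $p$ dimensions and convergence of the kernel controls only the leading ones.

We prove that the shared fraction is small, and we compute it to leading order. For two-layer ReLU networks on $d$-dimensional inputs, with both layers trained by SGD, we show that in the infinite-width limit

$$\mathrm{CKA}=1,\qquad \frac{3(d-1)}{(d+2)^2}\le R^2_{CCA}\le\frac{3}{d-1}.$$

For $d=100$, two runs with the same limiting kernel share between 2.8% and 3.1% of their feature space. The two sides of the debate thus describe the same pair of networks correctly.

The mechanism is not special to ReLU. For an arbitrary nondegenerate distribution of independent neurons, we bound the shared fraction by the exponent of a scaling law, and we prove a converse that matches the bound for small exponents. We then identify the optimal constant under a concentration hypothesis, using an inequality that holds for any linearly independent set of neurons. Finally, we take up a problem left open in [1], the theoretical connection between TD robustness and the quality of features.

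## 2 Related Work

Many works compare representations empirically [2, 3, 4, 7], and the Platonic representation hypothesis [8] has renewed the debate on whether they converge [9, 10]. GULP [11] is a regularized relative of TD. On the theoretical side, networks that compute one function can have very different representational geometry [12]. Dependence on the training run has been studied in linear autoencoders [10] and in a teacher–student ReLU model [13]. To our knowledge, the limiting CCA between nonlinear networks trained by SGD has not been determined before.

The closest quantitative results use random matrix theory. Kang et al. [14] compute CKA and truncated CCA when neurons are Gaussian projections of a population. Dereziński et al. [15] approximate the expected projection onto a sub-Gaussian sketch, and [16] gives related results in infinite dimension. These methods require concentration of quadratic forms in a neuron, which is unavailable for ReLU neurons in fixed input dimension. For a single task, Eaton et al. [17] bound the disagreement from above by the gain from doubling the number of features. Our main bounds go in the opposite direction.

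Several of our tools come from earlier work. Lemma 1 is a form of the iterated jackknife inequalities [18, 19]. The recursion behind Theorem 3 is a rigorous version of the "upper" approximation to Gaussian process learning curves in [20]. The link between ReLU features and Sobolev spaces appears in [21], and the local asymptotics of leverage scores in [22].

## 3 Transferred Discrepancy Between Two Runs

We work in the linear probing setting of [1], at the population level. Let $H$ be the Hilbert space of centered square-integrable functions of the input $x\sim p_{\rm data}$. Neurons and tasks are elements of $H$. Let $Z=(\phi_1,\dots,\phi_p)$ and $Z'=(\phi_1',\dots,\phi_p')$ be two representations, and let $P,P'$ be the orthogonal projections onto their spans. The least-squares head on $Z$ predicts $Py$ for the task $y$. The three metrics are

$$\mathrm{TD}(Z,Z';y)=\|Py-P'y\|^2,\qquad R^2_{CCA}=\frac{\operatorname{tr}(PP')}{p},\qquad \mathrm{CKA}=\frac{\langle \hat\Sigma,\hat\Sigma'\rangle_F}{\|\hat\Sigma\|_F\|\hat\Sigma'\|_F},$$

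where $\hat\Sigma=\frac1p\sum_i\phi_i\otimes\phi_i$ and $\hat\Sigma'$ is defined likewise.

The *representative tasks* of [1] are the sums $y_1+y_2$ with $y_1$ and $y_2$ in the unit balls of the two spans. If both spans have dimension $p$ and $y_1,y_2$ are independent and uniform, then [1, Theorem 3] gives

$$\mathbb E_y\,\mathrm{TD}(Z,Z';y)=\frac{2p}{p+2}\,(1-R^2_{CCA}).\tag{1}$$

We will often use one elementary fact. Deleting a neuron lowers $\operatorname{tr}(PP')$ by an amount in $[0,1]$, so replacing a neuron changes it by at most 1.

## 4 The 3/d Law for Trained Networks

In this section, we state the main result. All proofs are in the appendix.

**Inputs** Let $d\ge3$. We assume that the measure $A\mapsto\mathbb E[\|x\|^2\mathbf 1\{x/\|x\|\in A\}]$ on the unit sphere of $\mathbb R^d$ has a smooth positive density $\omega$. This holds for every nondegenerate Gaussian, with any mean and covariance, and for finite mixtures of them.

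**Training** The network is $f(x)=\frac1p\sum_{i=1}^pa_i(w_i\cdot x)_+$, and the pairs $(a_i,w_i)$ start as independent standard Gaussian vectors. Fix $T\ge0$ and arbitrary minibatches $(x_{tb},y_{tb})$, where $0\le t<T$ and $1\le b\le B$. The loss $\ell(\hat y,y)$ has a continuous derivative in $\hat y$ bounded by 1, as the logistic and Huber losses do. SGD with the mean-field learning rate $\eta p$ performs the simultaneous updates

$$a_i\leftarrow a_i-\eta\, v_i\cdot w_i,\qquad w_i\leftarrow w_i-\eta\, a_iv_i,\qquad v_i=\frac1B\sum_{b}g_{tb}\mathbf 1\{w_i\cdot x_{tb}>0\}\,x_{tb},\tag{2}$$

where $g_{tb}=\partial_{\hat y}\ell(f_t(x_{tb}),y_{tb})$. We assume $0<\eta\|x_{tb}\|<1$. The steps in (2) do not shrink with the width, so this is the feature-learning regime. The representation consists of the centered neurons $(w_i\cdot x)_+$ after $T$ steps.

**Theorem 1.** *Train two networks as above on the same minibatches from independent initializations. For every $\varepsilon>0$, with probability tending to 1 as $p\to\infty$, we have $\mathrm{CKA}\ge1-\varepsilon$ and*

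$$\frac{3(d-1)}{(d+2)^2}-\varepsilon\ \le\ R^2_{CCA}\ \le\ \min\Big\{\frac{3}{d-1},\frac{6}{d+5}\Big\}+\varepsilon.\tag{3}$$

Both limiting bounds equal $3/d+O(d^{-2})$. Two consequences help to interpret them:

- **Average TD.** By (1), the average TD over representative tasks is asymptotically $2-6/d+O(d^{-2})$. Statistically independent features would give 2.
- **Canonical correlations.** The fraction of canonical correlations above a level $\sigma$ is at most $3/((d-1)\sigma^2)+o(1)$. For large $d$, most directions in one feature space are nearly orthogonal to the whole of the other.

CKA does not detect this difference because it weights each direction by its variance. A least-squares head can use every direction, whatever its variance.

## 5 Distribution-Free Properties of TD

In this section, the neurons of both networks are independent samples from one distribution $\mu$ on a separable Hilbert space. We assume that $\mu$ is *nondegenerate*, meaning that it gives mass zero to every finite-dimensional subspace. We bound the shared fraction from above (5.1) and below (5.2), find the optimal constant (5.3), and treat single tasks (5.4).

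Let $\phi_0,\phi_1,\dots$ be independent with law $\mu$, and let $P_p$ project onto the span of $\phi_1,\dots,\phi_p$. Put

$$M_p=\mathbb EP_p,\qquad \bar R_p=\mathbb E R^2_{CCA}=\frac{\operatorname{tr}M_p^2}{p},\qquad e_p=\|\phi_0-P_p\phi_0\|^2 .$$

Thus $e_p$ is the error of reconstructing a new neuron from $p$ others.

### 5.1 An Upper Bound on the Shared Fraction

Let $\rho_p$ be the partial correlation of $\phi_{p-1}$ and $\phi_p$, that is, the cosine between their residuals after projecting out $\phi_1,\dots,\phi_{p-2}$. Write $r_p=\mathbb E\rho_p^2$, and define the *redundancy* $b_p=(p-1)r_p+r_{p+1}$.

**Theorem 2.** *For every nondegenerate $\mu$ and every $p\ge2$,*

$$\bar R_p\le b_p\qquad\text{and}\qquad 1-\bar R_p\ge\frac1{1+2b_p}-r_{p+1}.$$

The similarity between two networks is therefore limited by a statistic of a single network. No moment or concentration assumption is needed. The redundancy is controlled in turn by a scaling exponent. We say that $\mu$ has *decay exponent at most $\beta$* if

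$$\limsup_{p\to\infty}\ \mathbb E\log\frac{e_p}{e_{\lfloor Kp\rfloor}}\le\beta\log K\qquad\text{for every }K>1.$$

**Corollary 1.** *If $\mu$ has decay exponent at most $\beta$, then*

$$\limsup_{p\to\infty}\bar R_p\le\min\Big\{\beta,\frac{2\beta}{1+2\beta}\Big\}.$$

In particular, a power law for $e_p$ rules out $\bar R_p\to1$.

### 5.2 A Matching Lower Bound

Suppose that $\|\phi\|$ is bounded, and let $\Sigma=\mathbb E\,\phi\otimes\phi$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We say that $\mu$ has *flat leverage* if

$$h(\tau):=\operatorname*{ess\,sup}\,\langle\phi,(I+\tau\Sigma)^{-1}\phi\rangle\ \sim\ \mathbb E\langle\phi,(I+\tau\Sigma)^{-1}\phi\rangle\qquad(\tau\to\infty).$$

Rescaling the neurons does not change their span, so it is enough for some rescaling to have this property.

**Theorem 3.** *If $\mu$ has flat leverage and $\lambda_j\sim cj^{-(1+\beta)}$ with $c,\beta>0$, then*

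$$\liminf_{p\to\infty}\bar R_p\ge\frac{\beta}{(1+\beta)^2}.$$

For small $\beta$, this agrees with Corollary 1 to first order. We prove Theorem 1 by verifying both hypotheses for ReLU neurons with $\beta=3/(d-1)$, and then showing that the dependence created by SGD does not affect the limit.

### 5.3 The Optimal Constant

The next result concerns a fixed set of neurons, so it applies to a layer of any architecture trained by any algorithm.

**Theorem 4.** *Let $\phi_1,\dots,\phi_N$ be linearly independent, and let $S$ be a uniformly random subset of $\{1,\dots,N\}$. Let $P_S$ and $G_S$ be the projection and the Gram matrix of the neurons in $S$. Then*

$$\mathbb E\operatorname{tr}(P_SP_{S^c})\ \le\ \frac N2-\frac{(\mathbb E\operatorname{tr}G_S^{-1})^2}{\mathbb E\operatorname{tr}G_S^{-2}}.$$

In words, the number of dimensions that two random halves fail to share is at least the effective rank of the inverse Gram matrix. For independent neurons, this removes the factor 2 in Corollary 1 whenever $e_p$ concentrates.

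**Corollary 2.** *Suppose that $p^{-\beta}/e_p\to1$ in $L^2$ after some rescaling of the neurons. Then $\limsup_p\bar R_p\le\beta/(1+\beta)$.*

Proposition 1 below shows that Gaussian neurons attain this bound for every $\beta>0$. Among the distributions covered by Corollary 2, they are the most reproducible.

### 5.4 TD Robustness and the Quality of the Representation

Fix a task $y$. Let $\mathrm{TD}_p(y)$ be its expected TD at width $p$, and let $L_p(y)=\mathbb E\|y-P_py\|^2$ be its risk. Define

$$\Delta_p=L_{p-1}(y)-L_p(y),\qquad \gamma_p=\mathbb E\big[\rho_p^2\|(P_p-P_{p-2})y\|^2\big],\qquad b_p(y)=\frac{p\max\{\gamma_p,\gamma_{p+1}\}}{2\Delta_p}.$$

The number $b_p(y)$ is a version of the redundancy in which each pair of neurons is weighted by its contribution to the task.

**Theorem 5.** *For every nondegenerate $\mu$, every $p\ge2$ and every task with $\Delta_p>0$,*

$$\frac{\big(1-\sqrt{2b_p(y)/p}\,\big)_+^2}{1+2b_p(y)}\ \le\ \frac{\mathrm{TD}_p(y)}{2p\Delta_p}\ \le\ 1 .$$

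Here $p\Delta_p$ is the decrease in risk per unit of $\log p$. The upper bound is the Efron–Stein inequality, and it is a local form of the bound in [17]. The lower bound is a converse. When $b_p(y)$ is bounded, two seeds agree on a task if and only if its risk curve is flat at that width.

For Gaussian neurons the relation becomes exact.

**Proposition 1.** *Let $\mu$ be centered Gaussian with $\lambda_j=j^{-(1+\beta)}$, where $\beta>0$. Then the hypotheses of Corollaries 1 and 2 hold, and $\bar R_p\to\beta/(1+\beta)$. Moreover, uniformly in $y$,*

$$L_p(y)-L_\infty(y)=(1+o(1))\,\frac{1+\beta}{2}\sum_{q\ge p}\frac{\mathrm{TD}_q(y)}{q}.$$

This rests on the known form of the expected projection [15, 16], of which we include a short proof. It shows that Corollary 2 is optimal, and that the lower bound on $1-\bar R_p$ in Corollary 1 is optimal within a factor 2.

## 6 Conclusion and Future Work

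We have shown that wide two-layer ReLU networks trained from different seeds learn the same kernel but share only about $3/d$ of their feature space. This is one case of a general relation between the reproducibility of features and the exponent of a scaling law.

Several questions remain. Theorem 1 keeps $d$ and $T$ fixed and gives no rate, and we expect the required width to grow exponentially with $d$. It concerns one hidden layer without biases and unregularized heads, so it does not predict the value 0.7 measured for ResNets. Theorems 2, 4 and 5 are non-asymptotic and may be more useful at practical sizes. We also conjecture that the bound $\beta/(1+\beta)$ holds under the hypothesis of Corollary 1 alone. We have proved it only under the concentration hypothesis of Corollary 2.

## Broader Impact

This work is theoretical. It bears on how similarity scores are read: a CKA near 1 does not certify that two feature extractors are interchangeable, and a CCA near 0 does not show that they were trained differently.

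## A Proofs of the Distribution-Free Results

Throughout the appendix, $\alpha=1+\beta$.

### A.1 Lemmas for Theorems 2 and 5

Let $\mathbb E_i$ integrate out $\phi_i$, and let $D_i=I-\mathbb E_i$. These operators are commuting orthogonal projections on $L^2$.

**Lemma 1.** *Let $F$ be a square-integrable, Hilbert-valued, symmetric function of $\phi_1,\dots,\phi_p$. Put $J_1=p\,\mathbb E\|D_pF\|^2$ and $J_2=p(p-1)\mathbb E\|D_{p-1}D_pF\|^2$. Then, for every real $c$,*

$$\max\{J_1-J_2/2,\ 2cJ_1-c^2(J_1+J_2)\}\le\mathbb E\|F-\mathbb EF\|^2\le J_1 .$$

*Proof.* The components $F_A=\prod_{i\in A}D_i\prod_{i\notin A}\mathbb E_i\,F$ are orthogonal and sum to $F$. Let $W_k=\sum_{|A|=k}\mathbb E\|F_A\|^2$. The variance is $\sum_{k\ge1}W_k$, and symmetry gives $J_1=\sum kW_k$ and $J_2=\sum k(k-1)W_k$. For every integer $k\ge1$, both $k-k(k-1)/2$ and $2ck-c^2k^2$ are at most 1, and $1\le k$. ∎

**Lemma 2.** *Let $u,u'$ be the normalized residuals of $\phi_p,\phi_{p+1}$ against $\phi_1,\dots,\phi_{p-1}$, so that $\langle u,u'\rangle=\rho_{p+1}$. Then:*

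1. $D_pP_p=u\otimes u-\mathbb E_p[u\otimes u]$.
2. $D_{p-1}D_pP_p=D_{p-1}D_pV$ *for a self-adjoint $V$ with $V^2=\rho_p^2(P_p-P_{p-2})$.*
3. $r_p\le\mathbb E\log(e_{p-2}/e_{p-1})$.

*Proof.* The first claim follows from $P_p=P_{p-1}+u\otimes u$.

For the second, let $v_1,v_2$ be the normalized residuals of $\phi_{p-1},\phi_p$ against $\phi_1,\dots,\phi_{p-2}$. Define $V$ by

$$P_p=P_{p-2}+v_1\otimes v_1+v_2\otimes v_2+V.$$

Each of the first three terms omits $\phi_{p-1}$ or $\phi_p$, so $D_{p-1}D_p$ annihilates it. The operator $P_p-P_{p-2}$ projects onto the plane spanned by $v_1,v_2$. On this plane $v_1\otimes v_1+v_2\otimes v_2$ has eigenvalues $1\pm\rho_p$, so $V$ has eigenvalues $\mp\rho_p$.

For the third, adding $\phi_{p-1}$ to the first $p-2$ neurons multiplies the squared residual of $\phi_p$ by $1-\rho_p^2$. Hence $e_{p-1}/e_{p-2}$ has the law of $1-\rho_p^2$, and $\rho_p^2\le-\log(1-\rho_p^2)$. ∎

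### A.2 Proof of Theorem 2

Apply Lemma 1 to $F=P_p$ with the Frobenius norm. The variance is $p-\operatorname{tr}M_p^2=p(1-\bar R_p)$. Since $u,u'$ are conditionally independent and identically distributed, Lemma 2 gives

$$J_1=p(1-r_{p+1}),\qquad J_2\le p(p-1)\,\mathbb E\|V\|_F^2=2p(p-1)r_p.$$

The first lower bound of Lemma 1 reads $1-\bar R_p\ge1-b_p$. Since $2c-c^2\le1$, the second gives

$$1-\bar R_p\ge(2c-c^2)(1-r_{p+1})-2c^2(p-1)r_p\ge 2c-c^2(1+2b_p)-r_{p+1}.$$

Take $c=1/(1+2b_p)$. ∎

### A.3 Proof of Corollary 1

Fix $K>1$, and put $n=\lfloor Kp\rfloor$ and $E_p=\mathbb E\log(e_p/e_n)$. By Lemma 2 and telescoping, the sums of $r_q$ and of $r_{q+1}$ over $p+2\le q\le n$ are each at most $E_p$. So some $q$ in this range satisfies

$$b_q+\sqrt p\,r_{q+1}\le\frac{(n+\sqrt p)E_p}{n-p-1}\le\beta_K+o(1),\qquad \beta_K=\frac{\beta K\log K}{K-1}.$$

In particular $r_{q+1}\to0$, and Theorem 2 gives $\bar R_q\le\min\{\beta_K,2\beta_K/(1+2\beta_K)\}+o(1)$. Since $0\preceq M_p\preceq M_q$, we have $\operatorname{tr}M_p^2\le\operatorname{tr}M_q^2$, and so $\bar R_p\le K\bar R_q$. Let $p\to\infty$ and then $K\downarrow1$. ∎

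### A.4 Proof of Theorem 3

Define $\tau_0=0$ and $\tau_{p+1}=\tau_p+1/h(\tau_p)$. We claim that

$$I-M_p\preceq B_p:=(I+\tau_p\Sigma)^{-1}.\tag{4}$$

This is clear for $p=0$. Assume it for $p$, and fix $y$. Write $\phi=\phi_{p+1}$, $h=h(\tau_p)$ and $\zeta=\langle B_py,\phi\rangle/h$. Since $\phi$ is independent of $P_p$,

$$
\begin{aligned}
\mathbb E\|(I-P_{p+1})y\|^2&\le\mathbb E\|(I-P_p)(y-\zeta\phi)\|^2\\
&\le\mathbb E\langle y-\zeta\phi,B_p(y-\zeta\phi)\rangle\\
&\le\langle y,(B_p-B_p\Sigma B_p/h)y\rangle .
\end{aligned}
$$

The last step uses $\langle\phi,B_p\phi\rangle\le h$. The operators commute and $1-z\le1/(1+z)$ for $z\ge0$, so $B_p-B_p\Sigma B_p/h\preceq B_{p+1}$. This proves (4).

Next let $\Gamma(\tau)=\sum_j\log(1+\tau\lambda_j)$. Flat leverage says that $h(\tau)\sim\Gamma'(\tau)$. We have $\tau_p\to\infty$ because $h$ is bounded. Since $\tau\Gamma'(\tau)$ increases to infinity, $\tau_{p+1}/\tau_p=1+1/(\tau_ph(\tau_p))\to1$. By concavity,

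$$\Gamma(\tau_{p+1})-\Gamma(\tau_p)\ge\frac{\Gamma'(\tau_{p+1})}{h(\tau_p)}\ge\frac{\tau_p}{\tau_{p+1}}\cdot\frac{\Gamma'(\tau_p)}{h(\tau_p)}\to1 .$$

Thus $\Gamma(\tau_p)\ge(1-o(1))p$.

Put $I_\alpha=\int_0^\infty(1+z^\alpha)^{-1}dz$. Integration by parts gives $\int_0^\infty\log(1+z^{-\alpha})dz=\alpha I_\alpha$ and $\int_0^\infty(1+z^\alpha)^{-2}dz=(1-1/\alpha)I_\alpha$. Comparing sums with integrals, we obtain

$$\Gamma(\tau)\sim\alpha I_\alpha(c\tau)^{1/\alpha},\qquad \sum_j\Big(\frac{\tau\lambda_j}{1+\tau\lambda_j}\Big)^2\sim\frac\beta\alpha I_\alpha(c\tau)^{1/\alpha}.\tag{5}$$

By (4), $\operatorname{tr}M_p^2\ge\operatorname{tr}(I-B_p)^2\ge(\beta/\alpha^2-o(1))p$. For later use, note that the argument also gives $\liminf_p\tau_p/p^\alpha>0$. ∎

### A.5 Proof of Theorem 4

For a self-adjoint operator $A$, put $F(S,S')=\operatorname{tr}(AP_SAP_{S'})=\|P_SAP_{S'}\|_F^2$. Let $i\notin S\cup S'$, and let $u,u'$ be the normalized residuals of $\phi_i$ against $S$ and $S'$. Then

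$$F(S+i,S'+i)-F(S+i,S')-F(S,S'+i)+F(S,S')=\langle u,Au'\rangle^2\ge0.$$

We now switch one coordinate at a time, as in the usual proof of Harris's inequality. Let $S_k$ agree with $S$ on $\{1,\dots,k\}$ and with $S^c$ elsewhere. Given all coordinates except the $k$-th, the mean of $F(S,S_k)-F(S,S_{k-1})$ is half of a mixed difference of the above form. Summing over $k$ gives

$$\mathbb EF(S,S^c)\le\mathbb EF(S,S).$$

This holds even when $A$ is indefinite.

Let $\phi_1^*,\dots,\phi_N^*$ be the dual basis of $\phi_1,\dots,\phi_N$ in their span, and take $A=I-c\sum_i\phi_i^*\otimes\phi_i^*$. For $i\notin S$ we have $P_S\phi_i^*=0$, so $P_SAP_{S^c}=P_SP_{S^c}$. The vectors $P_S\phi_i^*$ with $i\in S$ form the dual basis of $(\phi_i)_{i\in S}$, whose Gram matrix is $G_S^{-1}$. Hence $F(S,S)=\|I-cG_S^{-1}\|_F^2$, and

$$\mathbb E\operatorname{tr}(P_SP_{S^c})\le N/2-2c\,\mathbb E\operatorname{tr}G_S^{-1}+c^2\,\mathbb E\operatorname{tr}G_S^{-2}.\tag{6}$$

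Minimizing over $c$ completes the proof. ∎

### A.6 Proof of Corollary 2

Let $z_k=1/e_{k-1}$ for $k\ge1$ and $z_0=0$. This sequence is nondecreasing, and $z_k/k^\beta\to1$ in $L^2$.

Let $G$ be the Gram matrix of $k$ independent neurons. Each diagonal entry of $G^{-1}$ has the law of $z_k$. Off the diagonal, $(G^{-1})_{ij}^2=\rho^2(G^{-1})_{ii}(G^{-1})_{jj}$, where $\rho$ is the partial correlation of neurons $i$ and $j$. Deleting neuron $j$ multiplies $(G^{-1})_{ii}$ by $1-\rho^2$. By the AM–GM inequality and symmetry,

$$\mathbb E\operatorname{tr}G^{-1}=k\,\mathbb Ez_k,\qquad \mathbb E\operatorname{tr}G^{-2}\le k\,\mathbb Ez_k^2+k^2\,\mathbb E[z_k(z_k-z_{k-1})].$$

Fix $K>1$. Average (6) over the neurons and over an integer $N$ uniform in $[2p,2Kp]$. Since $\sum_N\mathbb P(\mathrm{Bin}(N,\frac12)=k)=2$, each value of $|S|$ has probability at most $(1+o(1))/((K-1)p)$. Both $|S|$ and $|S^c|$ lie in $[p-p^{2/3},Kp+p^{2/3}]$ outside an event of superpolynomially small probability. That event is negligible, because the moments above grow polynomially.

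Bounding $z_k$ by its value at the right end of the interval and telescoping gives

$$\mathbb E\operatorname{tr}G_S^{-2}\le(C_K+o(1))p^{1+2\beta},\qquad C_K=K^{1+2\beta}+K^{2+\beta}\frac{K^\beta-1}{K-1}.$$

Also $\mathbb E\operatorname{tr}G_S^{-1}\ge(1-o(1))p^{1+\beta}$. The two halves are independent networks, so $\mathbb E\operatorname{tr}(P_SP_{S^c})\ge p\bar R_p-o(p)$. Optimizing over $c$ yields $\bar R_p\le K-1/C_K+o(1)$. Finally, $C_K\to1+\beta$ as $K\downarrow1$. ∎

### A.7 Proof of Theorem 5

Apply Lemma 1 to $F=P_py$, whose variance is $\mathrm{TD}_p(y)/2$. We have $\Delta_p=\mathbb E\langle u,y\rangle^2$, so Lemma 2 gives

$$J_1=p\big(\Delta_p-\mathbb E[\rho_{p+1}\langle u,y\rangle\langle u',y\rangle]\big),\qquad J_2\le p^2\gamma_p\le2b_p(y)\,p\Delta_p.$$

The subtracted term equals $\mathbb E\|\mathbb E_p[\langle u,y\rangle u]\|^2\ge0$. By Cauchy–Schwarz it is at most $\sqrt{\gamma_{p+1}\Delta_p}$. Therefore

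$$\big(1-\sqrt{2b_p(y)/p}\,\big)\,p\Delta_p\le J_1\le p\Delta_p.$$

By Lemma 1 with the optimal $c$, the variance lies between $J_1^2/(J_1+J_2)$ and $J_1$, which proves both bounds. ∎

### A.8 Proof of Proposition 1

The Gram matrix is $G=\sum_j\lambda_j\xi_j\xi_j^\top$, with independent standard Gaussian vectors $\xi_j\in\mathbb R^p$. Put $G_j=G-\lambda_j\xi_j\xi_j^\top$ and $Q_j=\xi_j^\top G_j^{-1}\xi_j$. By sign symmetry, $M_p$ is diagonal in the eigenbasis of $\Sigma$. By the Sherman–Morrison formula, its entries are $m_j=\mathbb E[\lambda_jQ_j/(1+\lambda_jQ_j)]$. The next three estimates hold in $L^2$, uniformly in $j$.

First, $G_j\succeq\lambda_{3p}W$ for a Wishart matrix $W$ with $3p-1$ degrees of freedom. Since $\|W^{-1}\|=O(1/p)$ by [23, Proposition 10.4], we have $\|G^{-1}\|\le\|G_j^{-1}\|=O(p^\beta)$.

Second, let $\tau=\mathbb E\operatorname{tr}G^{-1}=O(p^\alpha)$. By interlacing, deleting a neuron changes $\operatorname{tr}G^{-1}$ by at most $\|G^{-1}\|$, and $|\operatorname{tr}G_j^{-1}-\operatorname{tr}G^{-1}|\le\|G_j^{-1}\|$. The upper bound in Lemma 1 and $\operatorname{Var}(Q_j\mid G_j)\le2p\|G_j^{-1}\|^2$ now give $Q_j-\tau=O(p^{\alpha-1/2})$.

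Third, compress $G_j$ to the orthogonal complement of $\{\xi_l:l\le p/2,\ l\ne j\}$. This space has dimension at least $p/2$, and the compression has trace $O(p^{1-\beta})$. By the min–max principle, at least $p/4$ eigenvalues of $G_j$ are bounded by a variable $Y=O(p^{-\beta})$ that is independent of $\xi_j$. Thus $Q_j\ge\chi^2_{\lceil p/4\rceil}/Y$ with an independent chi-squared variable, and $1/Q_j=O(p^{-\alpha})$.

It follows that $\tau\asymp p^\alpha$, and that $\mathbb E|Q_j/\tau-1|$ and $\mathbb E|\tau/Q_j-1|$ tend to zero. Hence, uniformly in $j$,

$$m_j=(1+o(1))\frac{\tau\lambda_j}{1+\tau\lambda_j},\qquad 1-m_j=\frac{1+o(1)}{1+\tau\lambda_j}.$$

From $\sum_jm_j=p$ we get $\tau\sim(p/I_\alpha)^\alpha$, and (5) gives $\bar R_p\to\beta/\alpha$.

The law of $G$ is orthogonally invariant. So $1/e_{p-1}$, which has the law of $(G^{-1})_{11}$, also has the law of $v^\top G^{-1}v$ for an independent uniform unit vector $v$. The latter is $\tau/p+O(p^{\beta-1/2})$ in $L^2$, which is the hypothesis of Corollary 2 after a constant rescaling. Moreover $\mathbb Ee_p=\sum_j\lambda_j(1-m_j)=O(p^{-\beta})$. Thus $\log(p^\beta e_p)$ is uniformly integrable and converges to a constant, which gives the hypothesis of Corollary 1.

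Finally, in the eigenbasis of $\Sigma$,

$$\mathrm{TD}_p(y)=2\sum_jy_j^2m_j(1-m_j),\qquad L_p(y)-L_\infty(y)=\sum_jy_j^2(1-m_j).$$

With $\zeta_q=\lambda(q/I_\alpha)^\alpha$, comparison with an integral gives

$$\sum_{q\ge p}\frac{\zeta_q}{q(1+\zeta_q)^2}=\frac{1+o(1)}{\alpha(1+\zeta_p)}.$$

This is uniform in $\lambda>0$, because the summand varies by a factor $1+O(1/p)$ on each unit interval. The last claim follows. ∎

## B ReLU Neurons with Independent Directions

Let $m=d-1$, $\beta=3/m$ and $s=(m+3)/2$, so that $\alpha=2s/m$. Let $\mathbb M$ be the unit sphere of $\mathbb R^d$ with antipodal points identified, a compact manifold of dimension $m$. For $w\in\mathbb M$, put $\phi_w(x)=|w\cdot x|$, regarded as an element of the uncentered space $L^2(p_{\rm data})$. For a probability measure $\nu$ on $\mathbb M$, let $\bar R_p(\nu)$ be the value of $\bar R_p$ for the neurons $\phi_w$ with $w\sim\nu$. The constants $c,C>0$ below do not depend on $p$.

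**Proposition 2.** *For every absolutely continuous $\nu$,*

$$\frac\beta{(1+\beta)^2}\le\liminf_p\bar R_p(\nu)\le\limsup_p\bar R_p(\nu)\le\min\Big\{\beta,\frac{2\beta}{1+2\beta}\Big\}.$$

### B.1 Lemma for Proposition 2

We use the calculus of classical pseudodifferential operators on $\mathbb M$ (composition, inverses, powers and changes of variables [27]), together with three published results.

- **Funk transform** [24, 25]. Let $\mathcal R$ integrate an even function over the great subsphere orthogonal to $w$. It is injective on even functions. For smooth positive even $\omega$, the operator $\mathcal R\omega\mathcal R$ is classical elliptic of order $2-d$ on $\mathbb M$.
- **Local Weyl law** [26, 27]. Let a positive self-adjoint classical elliptic operator of positive order have principal symbol $\sigma$, eigenvalues $\kappa_j$ and orthonormal eigenfunctions $\psi_j$. Then $\sum_{\kappa_j\le z}\psi_j(w)^2\sim(2\pi)^{-m}\operatorname{vol}\{\xi:\sigma(w,\xi)\le z\}$ as $z\to\infty$, uniformly in $w$.
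- **Gårding's inequality** [27]. If a symmetric classical operator $\mathcal A$ of positive order has positive principal symbol, then $\langle\mathcal AF,F\rangle\ge-C\|F\|_{L^2}^2$.

For a finite set $X\subset\mathbb M$, let $e(w;X)$ be the squared distance from $\phi_w$ to the span of $\{\phi_v:v\in X\}$.

**Lemma 3.** *The integral operator $\mathcal K$ with kernel $\langle\phi_w,\phi_{w'}\rangle$ has an inverse $\Lambda$ that is positive and classical elliptic of order $2s$. With $\|F\|_\Lambda^2=\langle\Lambda F,F\rangle$, we have for $w\notin X$*

$$\frac1{e(w;X)}=\min\{\|F\|_\Lambda^2:\ F\in H^s(\mathbb M),\ F(w)=1,\ F|_X=0\},\tag{7}$$

$$e(w;X)\ge c\operatorname{dist}(w,X)^3.\tag{8}$$

*Proof.* The kernel is $\int|w\cdot z||w'\cdot z|\,\omega(z)\,dz$, and we may replace $\omega$ by its even part. Up to a constant, $\mathcal K=\mathcal C\omega\mathcal C$, where $\mathcal C$ has kernel $|w\cdot z|$.

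The spherical Laplacian satisfies $(\Delta+d-1)|w\cdot z|=2\delta(w\cdot z)$. The operator $\Delta+d-1$ is invertible on even functions, because its kernel consists of the linear functions. Hence $\mathcal K$ is a positive multiple of

$$(\Delta+d-1)^{-1}\,\mathcal R\omega\mathcal R\,(\Delta+d-1)^{-1}.$$

It is therefore positive, injective and elliptic of order $-(d+2)=-2s$. This proves the first claim and shows that $\|\cdot\|_\Lambda$ is equivalent to the $H^s$ norm.

The map $g\mapsto\langle g,\phi_\cdot\rangle$ is an isometry from the closed span of the neurons onto the range of $\mathcal K^{1/2}$, which is $H^s$ with the norm $\|\cdot\|_\Lambda$. The shortest $g$ with $\langle g,\phi_w\rangle=1$ and $g\perp\phi_v$ for all $v\in X$ has squared norm $1/e(w;X)$. This gives (7).

A smooth bump of height 1 and radius $\delta\le1$ has squared $H^k$ norm $O(\delta^{m-2k})$ for each integer $k\ge0$. By interpolation, its squared $H^s$ norm is $O(\delta^{-3})$. Using such a bump in (7) gives (8). ∎

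By (8), neurons with distinct directions are linearly independent. So every absolutely continuous $\nu$ gives a nondegenerate distribution.

### B.2 Proof of Proposition 2

Replacing a neuron changes $\operatorname{tr}(PP')$ by at most 1. By coupling, if the directions of the two networks have laws $\nu_1$ and $\nu_2$, then

$$\big|\tfrac1p\mathbb E\operatorname{tr}(PP')-\bar R_p(\nu)\big|\le d_{TV}(\nu_1,\nu)+d_{TV}(\nu_2,\nu).\tag{9}$$

This is uniform in $p$, so we may assume that $\nu$ has a smooth positive density $f$. Let $X_p$ denote $p$ independent samples from $\nu$.

**Step 1: the lower bound.** Let $\sigma$ be the principal symbol of $\Lambda$, and define the smooth positive functions

$$v(w)=(2\pi)^{-m}\operatorname{vol}\{\xi:\sigma(w,\xi)\le1\},\qquad t=(f/v)^\alpha.$$

The operator $t^{-1/2}\Lambda t^{-1/2}$ has principal symbol $\sigma/t$, which is homogeneous of degree $2s$ in $\xi$. By the local Weyl law, its eigenpairs $(\kappa_j,\psi_j)$ satisfy, uniformly in $w$,

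$$N_w(z):=\sum_{\kappa_j\le z}\psi_j(w)^2\sim v(w)\,(t(w)z)^{1/\alpha}=f(w)z^{1/\alpha}.$$

Integrating over $w$ gives $\kappa_j\sim j^\alpha$.

Rescale the neurons to $\tilde\phi_w=(t(w)/f(w))^{1/2}\phi_w$. Their second moment is $\Sigma=\mathcal B\mathcal B^*$, where $\mathcal BF=\int t(w)^{1/2}F(w)\phi_w\,dw$. Since $\mathcal B^*\mathcal B=t^{1/2}\mathcal Kt^{1/2}$, the nonzero eigenvalues of $\Sigma$ are $\lambda_j=1/\kappa_j\sim j^{-\alpha}$. The eigenvectors $\lambda_j^{-1/2}\mathcal B\psi_j$ form an orthonormal basis of the closed span of the neurons, and in this basis $\tilde\phi_w$ has coordinates $(\lambda_j/f(w))^{1/2}\psi_j(w)$. Therefore, uniformly in $w$,

$$\langle\tilde\phi_w,(I+\tau\Sigma)^{-1}\tilde\phi_w\rangle=\int_0^\infty\frac{N_w(z)\,dz}{f(w)(z+\tau)^2}\sim\tau^{1/\alpha-1}\int_0^\infty\frac{z^{1/\alpha}\,dz}{(1+z)^2}.\tag{10}$$

The right side does not depend on $w$, so the leverage is flat. Theorem 3 gives the lower bound.

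**Step 2: moment estimates.** By (4), (10) and $\tau_p\ge cp^\alpha$, we have $\mathbb E\,e(w;X_p)\le Cp^{-\beta}$ for all $w$. In the other direction, we have (8) and $\mathbb P(\operatorname{dist}(w,X_p)\le\delta)\le Cp\delta^m$. Together with Jensen's inequality and $e(w;X_p)\le C$, these give, for all $w$ and $p\ge2$,

$$|\mathbb E\log e(w;X_p)+\beta\log p|\le C,\qquad \mathbb E\log^2e(w;X_p)\le C\log^2p.\tag{11}$$

By Corollary 1, it remains to show that the decay exponent is at most $\beta$. By (11) and the reverse Fatou lemma, it suffices to prove for each fixed $w$ and $K>1$ that

$$\limsup_p\ \big[\mathbb E\log e(w;X_p)-\mathbb E\log e(w;X_{\lfloor Kp\rfloor})\big]\le\beta\log K.\tag{12}$$

**Step 3: a local dilation.** Fix $\varepsilon>0$, and define $\vartheta$ by $\vartheta^m=K(1+2\varepsilon)$. On a small ball $U$ around $w$, let $\Phi(\exp_wz)=\exp_w(\vartheta z)$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi(w)=1$, and put $\mathcal TF=\chi\cdot(F\circ\Phi)$.

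The operator $\mathcal T^*\Lambda\mathcal T$ is classical of order $2s$. Its principal symbol vanishes outside $\Phi(U)$, and at $(\Phi(z),\xi)$ it equals

$$\chi(z)^2\,\sigma(z,D\Phi(z)^\top\xi)\,/\,|\det D\Phi(z)|.$$

At $z=w$ this is $\vartheta^{2s-m}\sigma(w,\xi)=\vartheta^3\sigma(w,\xi)$. For small $U$, the operator $(1+\varepsilon)\vartheta^3\Lambda-\mathcal T^*\Lambda\mathcal T$ thus has positive principal symbol. Gårding's inequality gives

$$\|\mathcal TF\|_\Lambda^2\le(1+\varepsilon)\vartheta^3\|F\|_\Lambda^2+C\|F\|_{L^2}^2.$$

Since $s>m/2+1$, the space $H^s$ embeds in $C^1$. If $F$ vanishes on a $\delta$-dense set, it follows that $\|F\|_{L^2}\le C\delta\|F\|_\Lambda$. We can therefore fix $\delta>0$ such that every such $F$ satisfies

$$\|\mathcal TF\|_\Lambda^2\le(1+2\varepsilon)\vartheta^3\|F\|_\Lambda^2.\tag{13}$$

**Step 4: coupling the two widths.** Since $f$ is continuous and positive, $U$ can be chosen in Step 3 so that also $K(1+\varepsilon)\Phi_\#(\nu|_U)\le\nu$. Write $\nu$ as the sum of this measure and a remainder.

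The number of points of $X_p$ drawn from the first component is $\mathrm{Bin}(p,K(1+\varepsilon)\nu(U))$. The number of points of $X_{\lfloor Kp\rfloor}$ in $U$ is $\mathrm{Bin}(\lfloor Kp\rfloor,\nu(U))$. The first count exceeds the second except with exponentially small probability. Generate both groups from one independent sequence with law $\nu(\cdot\mid U)$, applying $\Phi$ for the first group. Then, outside an event of probability $Ce^{-cp}$,

$$\Phi(X_{\lfloor Kp\rfloor}\cap U)\subset X_p\qquad\text{and}\qquad X_p\text{ is }\delta\text{-dense}.$$

When both hold, let $F$ attain the minimum in (7) for $X_p$. Then $\mathcal TF$ equals 1 at $w$ and vanishes on $X_{\lfloor Kp\rfloor}$. By (7) and (13),

$$\frac{e(w;X_p)}{e(w;X_{\lfloor Kp\rfloor})}\le(1+2\varepsilon)\vartheta^3=(1+2\varepsilon)^{1+\beta}K^\beta.$$

By (11) and Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expected logarithm. Letting $\varepsilon\downarrow0$ proves (12). ∎

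## C Networks Trained by SGD

The neurons interact only through the vector $g=(g_{tb})\in[-1,1]^{TB}$. For a fixed $g$, let $\Psi_g$ map an initial parameter $\theta=(a,w)$ to its value after the $T$ updates (2). The trained parameters are $\Psi_{\hat g}(\theta_i)$, where $\hat g$ is the random vector realized by the run. Let $\nu_g$ be the law on $\mathbb M$ of the direction of the $w$-part of $\Psi_g(\theta)$, for standard Gaussian $\theta$.

Define $\bar g$ recursively in $t$ by

$$\bar g_{tb}=\partial_{\hat y}\ell\big(\mathbb E[a^t(w^t\cdot x_{tb})_+],\,y_{tb}\big),$$

where $(a^t,w^t)$ is the state of a neuron driven by the earlier coordinates of $\bar g$. Let $\Omega$ be the set of $\theta$ for which, along this trajectory, all preactivations $w^t\cdot x_{tb}$ and the final $w$ are nonzero.

### C.1 Lemma for Theorem 1

**Lemma 4.** *The set $\Omega$ is open and has full measure. The measures $\nu_g$ have densities bounded uniformly in $g$, and $d_{TV}(\nu_g,\nu_{\bar g})\to0$ as $g\to\bar g$. Moreover, $\hat g\to\bar g$ and $\mathrm{CKA}\to1$ in probability.*

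*Proof.* Let $\pi(\theta,g)\in\{0,1\}^{TB}$ record the indicators in (2). Given this pattern, one step multiplies $(a,w)$ by

$$I-\eta\begin{pmatrix}0&v^\top\\ v&0\end{pmatrix},\qquad \eta\|v\|\le\eta\max_{t,b}\|x_{tb}\|<1.$$

Thus $\Psi_g(\theta)=A_{\pi(\theta,g),g}\,\theta$, where the matrices $A_{\pi,g}$ are polynomial in $g$ and have uniformly bounded norms and inverses. The same holds at intermediate times. Hence the complement of $\Omega$ lies in finitely many proper subspaces. For $\theta\in\Omega$, the pattern is constant near $(\theta,\bar g)$, so $\Omega$ is open.

Let $n$ be the standard Gaussian density. The density of $\Psi_g(\theta)$ at $z$ is

$$\sum_\pi\mathbf 1\{\pi(A_{\pi,g}^{-1}z,g)=\pi\}\ \frac{n(A_{\pi,g}^{-1}z)}{|\det A_{\pi,g}|}.$$

It is at most $Ce^{-c\|z\|^2}$, which bounds the density of $\nu_g$. It is continuous in $g$ at $\bar g$ whenever $A_{\pi,\bar g}^{-1}z\in\Omega$ for all $\pi$, and hence for almost every $z$. Scheffé's lemma gives the convergence in total variation.

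Let $F(\theta,g)$ be a Hilbert-valued function with $\|F\|\le C\|\theta\|^2$ that is continuous in $g$ at $\bar g$ for each $\theta\in\Omega$. By dominated convergence,

$$\mathbb E\sup_{\|g-\bar g\|\le\delta}\|F(\theta,g)-F(\theta,\bar g)\|\to0\qquad(\delta\to0).$$

By the law of large numbers, $\frac1p\sum_iF(\theta_i,\hat g)\to\mathbb EF(\theta,\bar g)$ in probability, provided that the coordinates of $\hat g$ on which $F$ depends converge to those of $\bar g$.

Taking $F=a^t(w^t\cdot x_{tb})_+$ and inducting on $t$ proves $\hat g\to\bar g$. Now take $F=\phi\otimes\phi$, where $\phi$ is the final centered neuron. Then $\hat\Sigma$ and $\hat\Sigma'$ converge in Frobenius norm to the same nonzero operator, and so $\mathrm{CKA}\to1$. ∎

### C.2 Proof of Theorem 1

The claim on CKA is in Lemma 4. We show that

$$R^2_{CCA}-\bar R_p(\nu_{\bar g})\to0\quad\text{in probability}.\tag{14}$$

Proposition 2 with $\beta=3/(d-1)$ then gives (3).

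**Step 1: from ReLU to absolute values.** We have $2(w\cdot x)_+=|w\cdot x|+w\cdot x$. So the centered ReLU neurons and the neurons $\phi_w$ have the same span once the constants and the linear functions are adjoined. Passing from one family to the other changes $\operatorname{tr}(PP')$ by at most $2(d+1)$. We may therefore work with the neurons $\phi_w$.

**Step 2: a net of trajectories.** Fix $\varepsilon>0$ and a compact set $\Omega_0\subset\Omega$ of Gaussian measure at least $1-\varepsilon$. By Lemma 4 and compactness, there is a neighborhood $\mathcal N$ of $\bar g$ in $[-1,1]^{TB}$ such that, for all $g\in\mathcal N$ and $\theta\in\Omega_0$:

- $d_{TV}(\nu_g,\nu_{\bar g})\le\varepsilon$;
- $\pi(\theta,g)=\pi(\theta,\bar g)$, and the final $\|w\|$ is at least $c$.

In particular, the final direction is Lipschitz in $g\in\mathcal N$, uniformly over $\theta\in\Omega_0$. Let $\mathcal G$ be a $p^{-5}$-net of $\mathcal N$ whose size is polynomial in $p$.

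For fixed $g,g'\in\mathcal G$, the parameters $\Psi_g(\theta_i)$ and $\Psi_{g'}(\theta_i')$ are independent. Let $P_g$ and $P'_{g'}$ be the corresponding projections. McDiarmid's inequality and (9) give

$$\big|\tfrac1p\operatorname{tr}(P_gP'_{g'})-\bar R_p(\nu_{\bar g})\big|\le3\varepsilon\tag{15}$$

with probability at least $1-2e^{-\varepsilon^2p}$.

Call neuron $i$ *crowded for $g$* if its direction under $\Psi_g$ is within $1/p$ of the direction of an earlier neuron. Given the earlier neurons, this has probability at most $Cp\cdot p^{-m}\le C/p$. Hence at most $\varepsilon p$ neurons are crowded for $g$, except with exponentially small probability.

By a union bound and Lemma 4, the following statements hold together with probability tending to 1:

- Inequality (15) holds for all $g,g'\in\mathcal G$.
- In each network and for every $g\in\mathcal G$, at most $\varepsilon p$ neurons are crowded.
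- In each network, at most $2\varepsilon p$ neurons start outside $\Omega_0$.
- The realized vectors $\hat g$ and $\hat g'$ lie in $\mathcal N$.

**Step 3: comparison with the trained networks.** On this event, choose $g\in\mathcal G$ within $p^{-5}$ of $\hat g$. In the first network, keep the neurons that start in $\Omega_0$ and are not crowded for $g$. At most $3\varepsilon p$ neurons are discarded.

Let $Y$ and $\hat Y$ be the operators whose columns are the kept neurons $\phi_w$ under $\Psi_g$ and $\Psi_{\hat g}$ respectively. The directions in $Y$ are $1/p$-separated. By (8), each diagonal entry of $(Y^*Y)^{-1}$ is at most $Cp^3$, so the least singular value of $Y$ is at least $cp^{-2}$. Corresponding columns of $Y$ and $\hat Y$ differ by $O(p^{-5})$, so $\|Y-\hat Y\|=O(p^{-9/2})$. The projections onto their ranges therefore differ by $O(p^{-5/2})$ in operator norm.

Do the same for the second network, with $g'\in\mathcal G$ close to $\hat g'$. After the discarding, the traces of the products of projections for $(g,g')$ and for $(\hat g,\hat g')$ differ by $o(1)$. Restoring the discarded neurons raises each trace by an amount in $[0,6\varepsilon p]$. Together with (15), this gives

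$$|R^2_{CCA}-\bar R_p(\nu_{\bar g})|\le9\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, (14) follows. ∎
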